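# Dictionary Stability Under Restricted Isometry of Order k+1, and a Quadratic Noise Threshold for 2-Sparse Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real matrix with $m$ unit columns, any $k+1$ of which have least singular value at least $\alpha$, where $2\le k<m$. We give a finite set of unit $k$-sparse codes that identifies every such $A$ among all matrices with at most $m$ columns. The column error is at most $2k\varepsilon/\alpha$ whenever the fitting error $\varepsilon$ is at most $(\alpha/(2000k^2))^k$, independently of the dimensions of $A$. For $k=2$ the exponent of $\alpha$ is optimal: we construct dictionaries whose unit 2-sparse combinations are all fitted to within $O(\alpha^2\log^2(1/\alpha))$ by a matrix with an arbitrarily small fraction as many columns. We also determine the best constant in the lemma that recovers columns from approximately matched $k$-column spans. For $k\ge3$ we show that the noise threshold is $o(\alpha)$, but we do not determine its exponent.

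**Index Terms**

Dictionary learning, stability, restricted isometry, gap metric, set-pair inequality, Behrend construction

## I. Introduction

Uniqueness theorems for sparse coding usually assume the spark condition, that every $2k$ columns of the dictionary are independent [2], [4]. The draft [1] extends the theorem of Hillar and Sommer [2] to noisy data under a quantitative version of this condition, a lower restricted isometry bound $\alpha$ of order $2k$. It also observes that order $k+1$ already separates distinct $k$-column spans in the gap metric. We ask whether order $k+1$ suffices for the whole theorem, and how much noise can then be tolerated. Order $k$ does not suffice, because it allows dictionaries in $\mathbb{R}^k$, where any basis fits all data.

We prove three things for dictionaries with unit columns and $k\ge2$.

1. Order $k+1$ gives stable identification from unit codes, against arbitrary competitors with no more columns, up to a noise level depending only on $k$ and $\alpha$ (Theorem 1).
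2. The Main Lemma of [1] passes from matched spans to matched columns. Its constant is a product of $k$ Friedrichs-angle factors and is at least $2^{k/2}$. For gaps below $\alpha/(2k+1)$, we find the best constant depending only on $k$, $\alpha$ and the order $\ell\ge k+1$ (Theorem 2). At $\ell=2k$ it is at most $\sqrt{2k}/\alpha$.
3. Although that lemma tolerates gaps linear in $\alpha$, at order $k+1$ no choice of unit codes tolerates noise linear in $\alpha$ for all dictionaries (Theorem 4). For $k=2$ the critical noise is $\alpha^{2+o(1)}$ (Theorem 3 and Corollary 1).

The closest published result is that of Garfinkle and Hillar [3], who assume injectivity on the union of any two supports in use. The error bounds of [1] and [3] divide by the least singular value of any $k$ among more than $\binom mk$ codes sharing a support. For bounded codes this quantity tends to zero as $m$ grows. Peng, Kleinberg and Garg [5] obtain constants independent of $m$, but require lower restricted isometry of order $2k$ for both dictionaries. Theorem 2 is a relative of Kruskal's permutation lemma [6] and of its robust form by Bhaskara, Charikar and Vijayaraghavan [7], which has losses polynomial in the dimensions and the conditioning.

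Our concern is the noise level, and we do not minimize the number of codes. We recover only the dictionary, since without the spark condition the codes need not be unique.

## II. Definitions

Norms are Euclidean unless marked otherwise. We write $[m]=\{1,\dots,m\}$, $\mathcal A_S=\text{Span}\{A_s:s\in S\}$, and likewise $\mathcal B_T$. The distance from $v$ to a set $W$ is $d(v,W)$, and $\Pi_V$ is the orthogonal projection onto $V$. A *flat* is an affine subspace.

**Definition 1:** The *gap* $\Theta(V,W)$ between subspaces is the larger of $\sup\{d(v,W):v\in V,\|v\|=1\}$ and the same quantity with $V$ and $W$ exchanged.

We use standard properties of this metric [15]. If the first supremum is below 1 and $\dim W\le\dim V$, then the dimensions agree and that supremum equals $\Theta(V,W)$. Also, $d(v,V)\le d(v,W)+\Theta(V,W)$ for unit $v$.

**Definition 2:** An $(\ell,\alpha)$-*dictionary*, where $0<\alpha\le1$, is a real matrix $A$ with at least $\ell$ columns, all of unit norm, such that $\|Ax\|\ge\alpha\|x\|$ for all $\ell$-sparse $x$. This is the lower half of the restricted isometry property [16].

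A $(d+1,\alpha)$-dictionary with $d\ge1$ has three elementary properties.

* **(F1)** If $|S|\le d$ and $j\notin S$, then $d(A_j,\mathcal A_S)\ge\alpha$.
* **(F2)** At most $d$ columns lie at distance less than $\alpha/\sqrt{d+1}$ from a subspace $L$ of dimension at most $d$. Indeed, given $d+1$ such columns, some unit $x$ supported on them has $\Pi_LAx=0$, and then $\|Ax\|\le\sum|x_j|\,d(A_j,L)<\alpha$.
* **(F3)** Project the columns other than $A_j$ onto $A_j^\perp$ and normalize them. The result, denoted $A/j$, is a $(d,\alpha)$-dictionary. Indeed, $\min_c\|Ax-cA_j\|\ge\alpha\|x\|$ for $d$-sparse $x$ with $x_j=0$, and normalizing can only lengthen the projected columns.

**Definition 3:** Given $A$, a matrix $B$ *$\varepsilon$-fits* a code $a$ if $\|Aa-Bb\|\le\varepsilon$ for some $k$-sparse $b$. We put

$$\text{dist}(A,B)=\inf_{P,D}\max_j\|(A-BPD)e_j\|,$$

where $P$ ranges over permutation matrices and $D$ over invertible diagonal matrices. If $B$ has fewer columns than $A$, we pad it with zero columns, so that $\text{dist}(A,B)\ge1$.

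Two factorizations that each match the same data to within $\varepsilon$, as in [1], give a $2\varepsilon$-fit.

**Definition 4:** The *critical noise* $\varepsilon_k^*(\alpha)$ is the infimum of the $\varepsilon$ with the following property. For some $n$ and $m$, there are a $(k+1,\alpha)$-dictionary $A\in\mathbb R^{n\times m}$ and a matrix $B\in\mathbb R^{n\times m}$ such that $B$ $\varepsilon$-fits every unit $k$-sparse code and $\text{dist}(A,B)>1/2$.

**Definition 5:** Fix $k\ge2$ and $\alpha$, and set

$$\beta=\frac{\alpha}{\sqrt{k+1}},\qquad \eta=\frac{\alpha}{120k^2},\qquad \rho_d=\Big(\frac\eta8\Big)^d.\tag{1}$$

Let $A$ be a $(d+1,\alpha)$-dictionary with $0\le d\le k$. To each ordered $d$-tuple $f$ of distinct column indices we attach a random *graded point* $y_f(A)$. The empty tuple has graded point $0$. For $f=(j,f')$,

$$y_f(A)=t\,\big(A_j+\eta\,y_{f'}(A/j)\big),\tag{2}$$

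where $t$ is uniform on $I=[-1,-\frac12]\cup[\frac12,1]$ and independent of $y_{f'}(A/j)$. The *mass* of a Borel set $K$ is

$$\mu_A(K)=\sum_f\Pr[y_f(A)\in K].$$

By induction, $\|y_f(A)\|\le2$, and $y_f(A)$ lies in the span of the columns listed in $f$. Note also that $\eta\le\beta/16$.

## III. Robust Uniqueness at Order k+1

**Theorem 1:** Fix $2\le k<m$ and $\alpha\in(0,1]$, and let

$$\bar\varepsilon=\Big(\frac{\alpha}{2000k^2}\Big)^k.$$

There is a set of at most $\binom mk\big[(3\sqrt k/\bar\varepsilon)^k+2k\big]$ unit $k$-sparse codes with the following property. If $A\in\mathbb R^{n\times m}$ is any $(k+1,\alpha)$-dictionary, and $B\in\mathbb R^{n\times m}$ $\varepsilon$-fits these codes for some $\varepsilon\le\bar\varepsilon$, then

$$\text{dist}(A,B)\le\frac{2k}{\alpha}\,\varepsilon.\tag{3}$$

In particular, $\varepsilon_k^*(\alpha)\ge\bar\varepsilon$.

The proof uses Theorem 2 and Lemma 1 below, which are proved independently of it. Rather than pigeonholing codes within a single support, we count over all supports at once.

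*Proof of Theorem 1:* For each $S\in\binom{[m]}k$, take an $(\bar\varepsilon/\sqrt k)$-net of the unit sphere of $\mathbb R^S$ with at most $(3\sqrt k/\bar\varepsilon)^k$ points. For each $i\in S$, also fix an ordering $i_1=i,i_2,\dots,i_k$ of $S$ and include the normalizations of

$$x^\pm=e_{i_1}\pm\sum_{p=2}^k\eta^{p-1}e_{i_p}.\tag{4}$$

*Step 1: Every span of $B$ is near $k$ columns of $A$.* By the choice of nets, for every $k$-sparse $x$ the point $Ax$ is within $2\bar\varepsilon\|x\|$ of some $\mathcal B_T$ with $|T|=k$. By (2), each graded point equals $Ax$ for a $k$-sparse $x$ with $\|x\|\le1+2\eta/\alpha\le2$. Since $4\bar\varepsilon\le\rho_k$, the closed $\rho_k$-neighborhoods $K_T$ of the spaces $\mathcal B_T$ cover all graded points. There are $k!\binom mk$ tuples, so

$$\sum_{T\in\binom{[m]}k}\mu_A(K_T)\ge k!\binom mk.$$

By Lemma 1 each term is at most $k!$, so each equals $k!$. The equality case of that lemma gives a $k$-set $\lambda(T)$ of columns within $\rho_k$ of $\mathcal B_T$. Together with (F2), this gives

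$$d(A_i,\mathcal B_T)\le\rho_k\ \text{ for } i\in\lambda(T),\qquad d(A_i,\mathcal B_T)\ge\beta\ \text{ for } i\notin\lambda(T).\tag{5}$$

*Step 2: The map $\lambda$ is a bijection.* Put $\delta=1.01\varepsilon\le\rho_k$. Let $x$ be either vector in (4). Since $\|x\|\le1.01$, some $T$ has $d(Ax,\mathcal B_T)\le\delta$. We claim that $\lambda(T)=S$. If not, let $p$ be least with $i_p\notin\lambda(T)$. Isolating the $p$th term of $Ax$ and using (5),

$$\eta^{p-1}\beta\le\delta+\rho_k\sum_{q<p}\eta^{q-1}+\sum_{q>p}\eta^{q-1}\le3\rho_k+2\eta^p\le5\eta^p.$$

This contradicts $\eta\le\beta/16$.

Thus $\lambda$ is onto, and hence bijective. Let $\pi=\lambda^{-1}$. Both $Ax^+$ and $Ax^-$ are within $\delta$ of the same space $\mathcal B_{\pi(S)}$. Averaging them gives

$$d(A_i,\mathcal B_{\pi(S)})\le\delta\qquad\text{for all }i\in S.\tag{6}$$

*Step 3: The map $\pi$ comes from a permutation.* A unit vector in $\mathcal A_S$ has coefficients of $\ell_1$-norm at most $\sqrt k/\alpha$. So (6) gives $\Theta(\mathcal A_S,\mathcal B_{\pi(S)})\le\Delta:=\sqrt k\,\delta/\alpha$. Since $\varepsilon\le\alpha^2/(2000k^2)^2$, we have

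$$\Delta<\frac{\alpha}{2k+1},\qquad\Delta+k\delta\le\frac\alpha{100}.$$

By Theorem 2 we may reorder the columns of $B$ so that $\pi$ is the identity.

*Step 4: The error bound.* Fix $i$ and a $(k+1)$-set $U\ni i$. For $j\in U$, we have $d(A_j,\mathcal B_U)\le\delta$ by (6), and $d(A_j,\mathcal B_{U\setminus j})\ge\alpha-\Delta$ by (F1). Hence the $k$-dimensional space $\mathcal B_{U\setminus j}$ is a hyperplane of $\mathcal B_U$. Its unit normal $\nu_j\in\mathcal B_U$ satisfies

$$|\langle\nu_j,A_j\rangle|\ge\alpha-\Delta-\delta,\qquad|\langle\nu_j,A_l\rangle|\le\delta\quad(l\in U\setminus j).$$

The $k\times k$ matrix $M=(\langle\nu_j,A_l\rangle)_{j,l\in U\setminus i}$ therefore satisfies $\|Mc\|_\infty\ge0.99\alpha\|c\|_\infty$ for all $c$. Solve $Mc=(\langle\nu_j,A_i\rangle)_{j\in U\setminus i}$, so that $\|c\|_\infty\le\delta/(0.99\alpha)$.

The vector $v=\Pi_{\mathcal B_U}(A_i-\sum_lc_lA_l)$ is orthogonal to every $\nu_j$ with $j\ne i$, so it is a multiple of $B_i$. Finally,

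$$\|A_i-v\|\le\delta+\frac{k\delta}{0.99\alpha}\le\frac{2k\varepsilon}{\alpha}<\frac12.$$

In particular $v\ne0$, and (3) follows. ■

**Theorem 2 (Sharp form of the Main Lemma of [1]):** Fix $2\le k<\ell\le m$ and let

$$C_{k,\ell}(\alpha)=\sqrt{\frac{\ell-1}{\ell-k}\Big(1+(k-1)\frac{1-\alpha^2}{\alpha^2}\Big)}.\tag{7}$$

Let $A\in\mathbb R^{n\times m}$ be an $(\ell,\alpha)$-dictionary and let $B\in\mathbb R^{n\times m}$. Suppose a map $\pi:\binom{[m]}k\to\binom{[m]}k$ satisfies

$$\Theta(\mathcal A_S,\mathcal B_{\pi(S)})\le\Delta<\frac{\alpha}{2k+1}\qquad\text{for all }S.$$

Then $\pi$ is induced by a permutation of $[m]$, and $\text{dist}(A,B)\le C_{k,\ell}(\alpha)\,\Delta$.

For every $k$, $\ell$ and $\alpha$, examples with $m=\ell$ show that no smaller constant is valid, even as $\Delta\to0$. Likewise, when $m=k+1$, no set of unit codes allows a constant below $C_{k,k+1}(\alpha)$ in (3).

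For $\alpha\le1/\sqrt2$ we have $C_{k,k+1}(\alpha)\ge k/(\sqrt2\,\alpha)$. In that range the constant in (3) is thus optimal, among constants independent of $m$, to within a factor $2\sqrt2$.

We will use Bollobás's set-pair theorem with its equality case [8]:

> Let $(X_s,Y_s)$ be pairs of sets with $|X_s|=a$ and $|Y_s|=b$, such that $X_s\cap Y_{s'}=\emptyset$ if and only if $s=s'$. Then there are at most $\binom{a+b}a$ pairs. Equality holds only if the pairs are all the partitions of one $(a+b)$-set into an $a$-set and a $b$-set.

*Proof of Theorem 2:*

*Step 1: The permutation.* If $\pi(S)=\pi(S')$, then $\Theta(\mathcal A_S,\mathcal A_{S'})\le2\Delta<\alpha$, so $S=S'$ by (F1). Thus $\pi$ is bijective, and every $k$ columns of $B$ are independent.

Fix $j$ and put $v=B_j/\|B_j\|$. The family $\mathcal F_j=\{S:j\in\pi(S)\}$ has $\binom{m-1}{k-1}$ members, and $d(v,\mathcal A_S)\le\Delta$ for each of them. Given $S\in\mathcal F_j$, write $\Pi_{\mathcal A_S}v=Ax$ with $x$ supported in $S$. Since $\|x\|_1\ge\|Ax\|\ge1-\Delta$, some $s\in S$ has $|x_s|\ge(1-\Delta)/k$. Put $X_S=S\setminus s$.

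No other $S'\in\mathcal F_j$ contains $X_S$. Otherwise $s\notin S'$, and

$$\frac{\alpha(1-\Delta)}k\le|x_s|\,d(A_s,\mathcal A_{S'})=d(Ax,\mathcal A_{S'})\le2\Delta,$$

which contradicts the bound on $\Delta$.

The pairs $(X_S,[m]\setminus S)$ therefore attain equality in Bollobás's theorem, with $a=k-1$ and $b=m-k$. So they all avoid some element $i(j)\in[m]$. Every member of $\mathcal F_j$ then contains $i(j)$, and by counting, $\mathcal F_j=\{S:i(j)\in S\}$. The families $\mathcal F_j$ are distinct, so $j\mapsto i(j)$ is a permutation. After reordering $B$, the map $\pi$ is the identity.

*Step 2: The upper bound.* Put

$$p=k-1,\quad q=\ell-1,\quad\gamma=\sqrt{1-\alpha^2},\quad\kappa=1+p\gamma^2/\alpha^2,\quad\omega=1-p/q.$$

Then $C:=C_{k,\ell}(\alpha)$ satisfies $C^2=\kappa/\omega$ and $1\le C\le k/\alpha$.

Fix $i$ and a $q$-set $Q\subseteq[m]\setminus i$. Project $B_i/\|B_i\|$ and the columns indexed by $Q$ onto $A_i^\perp$, without normalizing, to obtain $v'$ and $A'$. Then $\|v'\|=d(A_i,\text{Span}\{B_i\})$, and $d(v',\mathcal A'_P)\le\Delta$ for every $p$-set $P\subset Q$. As in (F3), the Gram matrix of $A'$ is $\alpha^2\mathrm{Id}+H$ with $H\succeq0$ and $H_{jj}\le\gamma^2$.

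Write $v'=A'x+w$ with $w$ orthogonal to the columns of $A'$. Let $g=Hx/\sqrt{x^\top Hx}$, or $g=0$ if $x^\top Hx=0$. By Cauchy–Schwarz, $H\succeq gg^\top$, so $g_j^2\le\gamma^2$. With $X=\|x\|^2$ and $Y=\langle g,x\rangle^2$,

$$\|A'x\|^2=\alpha^2X+Y,\qquad Y\le q\gamma^2X.\tag{8}$$

Let $R=Q\setminus P$, and let $z$ agree with $x$ on $R$. Since $\langle g_R,x_R\rangle=\langle g,z\rangle-\langle g_P,z_P\rangle$, Cauchy–Schwarz gives

$$\langle g_R,x_R\rangle^2\le\kappa\big(\langle g,z\rangle^2+\alpha^2\|z_P\|^2\big).$$

Also $\|A'z\|^2\ge\alpha^2\|z\|^2+\langle g,z\rangle^2$. Minimizing over $z_P$,

$$\Delta^2-\|w\|^2\ge d(A'x,\mathcal A'_P)^2\ge\alpha^2\|x_R\|^2+\langle g_R,x_R\rangle^2/\kappa.$$

Now average over $P$. Each index lies in $R$ with probability $\omega$, so Jensen's inequality gives $\Delta^2-\|w\|^2\ge\omega\alpha^2X+\omega^2Y/\kappa$. By (8),

$$C^2(\Delta^2-\|w\|^2)\ge\alpha^2X+p\gamma^2X+\omega Y\ge\alpha^2X+Y=\|A'x\|^2.$$

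Hence $\|v'\|\le C\Delta<1$, and a nonzero multiple of $B_i$ lies within $C\Delta$ of $A_i$.

*Step 3: Sharpness.* Take orthonormal vectors $e_0,\dots,e_\ell$. Let $A_j=\gamma e_0+\alpha e_j$ for $j\in[q]$, and let $A_\ell=e_\ell$. This is an $(\ell,\alpha)$-dictionary.

For $P\subseteq[q]$, let $\bar A_P$ be the mean of the columns in $P$, and let $v=\bar A_{[q]}/\|\bar A_{[q]}\|$. We have $\|\bar A_P\|^2=\gamma^2+\alpha^2/|P|$ and $\langle\bar A_P,\bar A_{[q]}\rangle=\gamma^2+\alpha^2/q$. By symmetry, $\Pi_{\mathcal A_P}v$ is a multiple of $\bar A_P$. So for $|P|=p$,

$$d(v,\mathcal A_P)^2=1-\frac{\gamma^2+\alpha^2/q}{\gamma^2+\alpha^2/p}=\frac1{C^2}.$$

Form $B$ by replacing $A_\ell$ with $A_\ell+\tau v$, where $\tau>0$. If $x$ is supported in a $k$-set $S$, then $d(Ax,\mathcal B_S)\le\tau|x_\ell|/C$, and $|x_\ell|\le\min(\|x\|,\|Ax\|)$. For small $\tau$, therefore, $\Theta(\mathcal A_S,\mathcal B_S)\le\tau/C$ for all $S$, and $B$ $(\tau/C)$-fits every unit $k$-sparse code. On the other hand, $A_\ell$ is at distance at least $\tau/\sqrt{1+\tau^2}$ from every multiple of every column of $B$. Letting $\tau\to0$ proves both sharpness claims. ■

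**Lemma 1 (Covering Lemma):** In the setting of Definition 5, let $K$ be a closed convex set all of whose points are within $\rho_d$ of a flat of dimension at most $d$. Then $\mu_A(K)\le d!$. If equality holds, then $0\in K$, and $K$ contains $\pm A_j$ for at least $d$ indices $j$.

*Proof of Lemma 1:* We induct on $d$. For $d=0$, the mass is 1 if $0\in K$ and 0 otherwise.

Let $d\ge1$ and $\rho=\rho_d\le\eta/8$. Enlarge the flat to dimension exactly $d$, and write it as $W=w+L$ with $L$ a subspace and $w\perp L$. Put $h=\|w\|$. For $t\in I$, define the closed convex sets

$$K_{j,t}=\{z\in A_j^\perp:\ \|z\|\le2,\ t(A_j+\eta z)\in K\}.$$

Since $I$ has length 1, (2) gives

$$\mu_A(K)=\sum_j\int_I\mu_{A/j}(K_{j,t})\,dt.\tag{9}$$

Call $j$ *active* if some $K_{j,t}$ is nonempty. If $z\in K_{j,t}$, then

$$\|t\,\Pi_{L^\perp}(A_j+\eta z)-w\|\le\rho,\qquad\text{and so}\qquad\|\Pi_{L^\perp}A_j-w/t\|\le3\eta.\tag{10}$$

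*Case 1: $h\le\beta/4$.* By (10), an active $j$ has $d(A_j,L)\le2h+3\eta<\min(\beta,\frac12)$. By (F2), at most $d$ indices are active. For each of them, apply Lemma 2 to $W$ and the hyperplane $\langle A_j,\cdot\rangle=t$. After translating and rescaling, it shows that $K_{j,t}$ lies within $4\rho/\eta\le\rho_{d-1}$ of a $(d-1)$-dimensional flat in $A_j^\perp$. By induction, each integrand in (9) is at most $(d-1)!$. Hence $\mu_A(K)\le d!$.

If equality holds, then exactly $d$ indices are active, and for each of them the integrand equals $(d-1)!$ for almost every $t$. By induction $0\in K_{j,t}$ for these $t$, which means $tA_j\in K$. Since $K$ is closed, $\pm A_j\in K$. Since $K$ is convex, $0\in K$.

*Case 2: $h>\beta/4$.* We show that $\mu_A(K)<d!$. Let $\nu=w/h$ and $V=L+\mathbb R\nu$. By (10), every active $j$ has

$$d(A_j,V)\le3\eta,\qquad|\langle A_j,\nu\rangle|\le3h.$$

First we count the active indices. Fix an orthonormal basis $g_1,\dots,g_d$ of $L$. For active $j$, some $i$ satisfies

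$$\langle A_j,\nu\rangle^2+\langle A_j,g_i\rangle^2\ge\|\Pi_VA_j\|^2/d\ge0.99^2/d.$$

Choose $\theta\in[-\frac\pi2,\frac\pi2]$ such that $A_j$ is orthogonal to $\nu\cos\theta-g_i\sin\theta$. Then $|\sin\theta|\le3h\sqrt d/0.99$, so $|\theta|\le5h\sqrt d$. Round $\theta$ to the nearest integer multiple $\theta'$ of $\beta$. The column $A_j$ is within $3\eta+\beta/2<\beta$ of the $d$-dimensional subspace

$$V\cap(\nu\cos\theta'-g_i\sin\theta')^\perp.$$

There are $d$ choices of $i$ and at most $10h\sqrt d/\beta+2\le20h\sqrt d/\beta$ choices of $\theta'$. By (F2),

$$\#\{\text{active }j\}\le20\,d^{5/2}h/\beta.\tag{11}$$

Next we bound the contribution of one active $j$. Let $Z=\bigcup_{t\in I}K_{j,t}$, a compact set. Fix $z\in Z$ and put $c=\langle A_j+\eta z,\nu\rangle$. By (10), $z\in K_{j,t}$ forces $|tc-h|\le\rho$. Hence $|c|\ge h/2$, and the set of such $t$ has length at most $4\rho/h$. By Fubini's theorem, the $j$th term of (9) is at most $(4\rho/h)\,\mu_{A/j}(Z)$.

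For $z\in Z$ we have $d(A_j+\eta z,V)\le2\rho$. Apply Lemma 2 to $V$ and the hyperplane $\langle A_j,\cdot\rangle=1$. It shows that $Z$ lies within $4\rho/\eta=\rho_{d-1}/2$ of a $d$-dimensional flat in $A_j^\perp$. Inside that flat, take parallel $(d-1)$-dimensional flats at spacing $\rho_{d-1}$. Since $\|z\|\le2$ on $Z$, the set $Z$ is covered by the closed $\rho_{d-1}$-neighborhoods of at most $4/\rho_{d-1}+2\le\eta/\rho$ of them. By induction, $\mu_{A/j}(Z)\le(\eta/\rho)(d-1)!$.

Each term of (9) is therefore at most $(4\eta/h)(d-1)!$. With (11) and (1), this gives

$$\mu_A(K)\le80\,d^{3/2}\,\frac\eta\beta\,d!\le\frac23\sqrt{1+1/k}\;d!<d!.\qquad■$$

**Lemma 2:** Let $W$ be a translate of a subspace $L$, and let $u$ be a unit vector with $d(u,L)\le\frac12$. Let $H=\{y:\langle u,y\rangle=t\}$. Then $W\cap H$ is a flat of dimension $\dim L-1$, and $d(y,W\cap H)\le2\,d(y,W)$ for all $y\in H$.

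*Proof of Lemma 2:* We have $\|\Pi_Lu\|\ge\sqrt3/2$, which gives the dimension. Let $y'$ be the point of $W$ nearest to $y\in H$. Then $|\langle u,y'\rangle-t|\le d(y,W)$. So moving $y'$ parallel to $\Pi_Lu$ by at most $(2/\sqrt3)\,d(y,W)$ reaches $W\cap H$. This move is orthogonal to $y-y'$, and $1+4/3<4$. ■

## IV. Can the Critical Noise Be Linear in α?

Theorem 2 tolerates gaps of order $\alpha$, and (3) would remain informative up to noise of order $\alpha$. One might therefore expect the higher power of $\alpha$ in Theorem 1 to be removable. For $k=2$ the power is exactly right.

**Theorem 3:** There are absolute constants $C,\alpha_0>0$ with the following property. For every $\alpha\le\alpha_0$ and every $\zeta>0$, there are a $(3,\alpha)$-dictionary $A$ with some number $m$ of columns, and a matrix $B$ with at most $\zeta m$ columns, such that $B$ $\varepsilon$-fits every unit 2-sparse code with

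$$\varepsilon\le C\alpha^2\log^2(1/\alpha).$$

If error $\varepsilon=\alpha^\theta$ is allowed, with $\theta\in(0,2)$ fixed, then $B$ needs only $m^{\theta/2+o(1)}$ columns as $\alpha\to0$.

**Corollary 1:** There are absolute constants $c,C>0$ such that, for $\alpha\le\alpha_0$,

$$c\,\alpha^2\le\varepsilon_2^*(\alpha)\le C\alpha^2\log^2(1/\alpha).$$

*Proof:* Combine Theorem 1 with Theorem 3 for $\zeta=1/2$. ■

Two terms from a $\rho$-net of the sphere approximate any unit vector to within $\rho^2$. So it suffices to find a $(3,\alpha)$-dictionary that is larger than such a net, with $\rho$ only slightly above $\alpha$. In other words, forbidding nearly dependent triples must cost almost nothing more than forbidding nearly parallel pairs.

As in Behrend's construction [9], we exclude collinear triples by strict convexity, which is cheap in high dimension. Here we need convexity at every scale, and we add one coordinate per scale to obtain it. The cells at each scale come from random ball carving [10]. The idea of keeping the points that are well inside their cells at all scales is from [11].

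*Proof of Theorem 3:* Let $J$ be the largest integer with $2^{1-J}/(120J)\ge\alpha$, and put $\delta=2^{1-J}$. Maximality of $J$ gives

$$120J\alpha\le\delta\le240(J+1)\alpha\le240\,\alpha\log_2(1/\alpha).\tag{12}$$

Take $\alpha_0$ small enough that $J$ exists and $9\delta\le1$. Let $n\ge J^2$, and let $X_0$ be a maximal $\delta$-separated subset of the unit ball of $\mathbb R^n$. By volume, $|X_0|\ge\delta^{-n}$.

*Step 1: Cells at every scale.* For $j\in[J]$, put $b_j=2^j\delta$ and $R_j=Jb_j$. Let $\mathcal J=\{j\in[J]:R_j\le1\}$.

Independently for each $j\in\mathcal J$, draw an infinite sequence of independent uniform centers from the ball of radius $1+R_j+b_j$ about the origin. For $x\in X_0$, let $c_j(x)$ be the first center within $R_j+b_j$ of $x$. Keep $x$ if $\|x-c_j(x)\|\le R_j$ for all $j\in\mathcal J$.

The center $c_j(x)$ is uniform in the ball of radius $R_j+b_j$ about $x$. So $x$ is kept with probability $(1+1/J)^{-n|\mathcal J|}\ge e^{-n}$. Fix an outcome for which the set $X$ of kept points has size

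$$m\ge(e\delta)^{-n}.\tag{13}$$

Suppose $x,x'\in X$ and $\|x-x'\|\le b_j$, where $j\in\mathcal J$. Then $c_j(x)$ is within $R_j+b_j$ of $x'$, so $c_j(x')$ occurs no later than $c_j(x)$. By symmetry,

$$c_j(x)=c_j(x').\tag{14}$$

*Step 2: The dictionary.* Add a scale $0$ with $R_0=1$ and $c_0(x)=0$. For $x\in X$, define

$$\varphi_j(x)=\frac{\|x-c_j(x)\|^2}{R_j},\qquad\Phi(x)=\big(1,\ x,\ (\varphi_j(x))_{j\in\mathcal J\cup\{0\}}\big)\in\mathbb R^{n'},$$

where $n'\le n+J+2$. We have $0\le\varphi_j\le R_j\le1$, and the radii with $j\in\mathcal J$ form a geometric sequence of ratio 2. Hence $\|\Phi(x)\|\le3$. The columns of $A$ are the vectors $\Phi(x)/\|\Phi(x)\|$.

*Step 3: The lower bound on triples.* Let $x_1,x_2,x_3\in X$ be distinct, with diameter $D\in[\delta,2]$. Choose $j\in[J]$ with $D\le b_j\le2D$. If $j\notin\mathcal J$, replace it by $0$. In both cases, using (14), the three points have a common center $c$ at scale $j$, and $R:=R_j\le2JD$.

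Let $\vartheta$ be the angle of the triangle at $x_1$, and put $\Lambda=\|x_1-x_2\|\,\|x_1-x_3\|$. Both factors are at least $\delta$ and one is at least $D/2$, so $\Lambda\ge\delta D/2$. We use two linear functionals that vanish on $\Phi(x_2)$ and $\Phi(x_3)$.

For the first, put $s=(x_2+x_3-2c)/R$, so that $\|s\|\le2$. At each of the three points,

$$\frac{\langle x-x_2,\,x-x_3\rangle}{R}=\varphi_j(x)-\langle s,x\rangle+\big(\langle s,x_2\rangle-\varphi_j(x_2)\big).$$

The right side is a linear functional of $\Phi(x)$ with norm at most $\sqrt{1+4+9}<4$. Its absolute value at $x_1$ is $\Lambda|\cos\vartheta|/R\ge\delta|\cos\vartheta|/(4J)$.

The second is $\langle\nu,x-x_2\rangle$, where $\nu$ is a unit normal to the line through $x_2$ and $x_3$, directed toward $x_1$ if $x_1$ is off that line. As a functional of $\Phi(x)$, it has norm at most $\sqrt2$. Its value at $x_1$ is the height $\Lambda\sin\vartheta/\|x_2-x_3\|\ge(\delta/2)\sin\vartheta$.

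Since $\max(|\cos\vartheta|,\sin\vartheta)\ge1/\sqrt2$, one of these functionals shows that

$$d\big(\Phi(x_1),\text{Span}\{\Phi(x_2),\Phi(x_3)\}\big)\ge\frac{\delta}{23J}.$$

After normalization, each column is at distance at least $\delta/(69J)$ from the span of any two others. A unit 3-sparse vector $a$ has an entry of magnitude at least $1/\sqrt3$, so $\|Aa\|\ge\delta/(120J)\ge\alpha$. Thus $A$ is a $(3,\alpha)$-dictionary.

*Step 4: The competitor.* For $\rho\le1$, let the columns of $B$ form a $\rho$-net of the unit sphere of $\mathbb R^{n'}$ with at most $(3/\rho)^{n'}$ points. Every $y$ is within $\rho\|y\|$ of a multiple of one column. Approximating the residual in the same way leaves error at most $\rho^2\|y\|$. Since $\|Aa\|\le\sqrt2$ for unit 2-sparse $a$, the matrix $B$ $(\sqrt2\rho^2)$-fits all such codes.

Take $\rho=9\delta$. By (12), the error is $O(\alpha^2\log^2(1/\alpha))$. By (13), the number of columns of $B$ divided by $m$ is at most

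$$(e/3)^n(3\delta)^{-J-2},$$

which is below $\zeta$ for large $n$.

For the last assertion, take $\sqrt2\rho^2=\alpha^\theta$ instead. Then $B$ has at most $m^\xi$ columns, where

$$\xi=\frac{n+J+2}{n}\cdot\frac{\log(3/\rho)}{\log(1/(e\delta))}=\frac\theta2+o(1),$$

by (12) and $n\ge J^2$. ■

For general $k$ we have a weaker obstruction. Let $H_k(m)$ be Heilbronn's function: the largest $v$ for which some $m$ points of $[0,1]^k$ span only simplices of volume at least $v$. Komlós, Pintz and Szemerédi [12] for $k=2$, and Lefmann [13] for $k\ge3$, proved that $H_k(m)=\Omega_k(m^{-k}\log m)$.

**Theorem 4:** Fix $k\ge2$. There are $c_k,C_k>0$ such that, for all large $m$,

$$\varepsilon_k^*\big(c_kH_k(m)\big)\le C_k\,m^{-k}.\tag{15}$$

Consequently, $\varepsilon_k^*(\alpha)=O_k\big(\alpha/\log(1/\alpha)\big)$ as $\alpha\to0$.

*Proof of Theorem 4:* Take points $p_1,\dots,p_m$ attaining $H_k(m)$, and normalize the vectors $(1,p_i)\in\mathbb R^{k+1}$ to form $A$. Any $k+1$ columns have determinant of magnitude $\Omega_k(H_k(m))$ and singular values at most $\sqrt{k+1}$. So $A$ is a $(k+1,c_kH_k(m))$-dictionary.

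We now build a small matrix $B$ that approximates every $y=(y_0,\dots,y_k)$. Let $M=\lfloor m/(10k(k+1))\rfloor$. Suppose first that $y_k=\|y\|_\infty=1$. Put $g_j=e_j$ for $1\le j<k$, and $g_k=e_k-2\sum_{j=1}^{k-1}e_j$. Then

$$y=y_0e_0+\sum_{j=1}^k t_jg_j\qquad\text{with all }t_j\in[1,3].$$

Include in $B$ the columns $g_j+sM^{-j}e_0$, for $j\in[k]$ and integers $|s|\le2M$. Starting from $r_0=y_0$, let $s_j$ be an integer nearest to $r_{j-1}M^j/t_j$, and set $r_j=r_{j-1}-t_js_jM^{-j}$. By induction, $|s_j|\le2M$ and $|r_j|\le2M^{-j}$. So $k$ columns approximate $y$ to within $2M^{-k}$.

Repeat the construction for all $k+1$ cyclic relabelings of the coordinates. By scaling, every $y$ is then approximated to within $2M^{-k}\|y\|_\infty$. The matrix $B$ has at most $k(k+1)(4M+1)\le m/2$ columns and $(2\sqrt kM^{-k})$-fits every unit $k$-sparse code. This proves (15).

Finally, $\varepsilon_k^*$ is nondecreasing in $\alpha$. By [12] and [13], for small $\alpha$ we can choose $m$ with $c_kH_k(m)\ge\alpha$ and $m^k=\Omega_k(\alpha^{-1}\log(1/\alpha))$. Now apply (15). ■

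For $k\ge3$, Theorems 1 and 4 place the critical noise between constant multiples of $\alpha^k$ and $\alpha/\log(1/\alpha)$, and we leave its exponent open. Inequality (15) indicates a difficulty. A stability theorem valid up to noise of order $\alpha^\theta$ would imply $H_k(m)=O_k(m^{-k/\theta})$. Any exponent $\theta=o(k/\log k)$ would therefore improve Zakharov's bound $H_k(m)=O_k(m^{-\log k+6})$ [14] by an unbounded factor in the exponent.

## References

[1] "Chaz's Theorem," draft manuscript.

[2] C. J. Hillar and F. T. Sommer, "When can dictionary learning uniquely recover sparse data from subsamples?" *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[3] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] M. Aharon, M. Elad, and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, vol. 416, 2006.

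[5] K. Peng, J. Kleinberg, and N. Garg, "A testable theory of atomic features," arXiv:2610.05794, 2026.

[6] J. B. Kruskal, "Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, 1977.

[7] A. Bhaskara, M. Charikar, and A. Vijayaraghavan, "Uniqueness of tensor decompositions with applications to polynomial identifiability," *Proc. COLT*, 2014.

[8] B. Bollobás, "On generalized graphs," *Acta Math. Acad. Sci. Hungar.*, vol. 16, 1965. See also his *Combinatorics*, Cambridge Univ. Press, 1986.

[9] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.

[10] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin, "Approximating a finite metric by a small number of tree metrics," *Proc. FOCS*, 1998.

[11] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.*, vol. 9, 2007.

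[12] J. Komlós, J. Pintz, and E. Szemerédi, "A lower bound for Heilbronn's problem," *J. London Math. Soc.*, vol. 25, 1982.

[13] H. Lefmann, "On Heilbronn's problem in higher dimension," *Combinatorica*, vol. 23, 2003.

[14] D. Zakharov, "Upper bounds for Heilbronn's triangle problem in higher dimensions," arXiv:2211.15715.

[15] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[16] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
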